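# The Price of Equipoise in Active Clinical Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active clinical trial learns an individualized treatment rule by randomizing only the patients whose better treatment is still in doubt. Such trials need few participants. We determine what they cost in time. For a smooth treatment contrast with a regular decision boundary, we find, up to constant factors, the least harm to participants at which a given accuracy can be reached from a given number of presenting patients. Every trial that enrolls only the doubtful patients is polynomially slower than a conventional randomized trial. If prognosis is at most Lipschitz, the lost time can be recovered only by departing from equipoise, and harm is then inversely proportional to duration. If prognosis is smoother, the usual advice reverses: after a short pilot, it is faster to enroll only patients whose better treatment is already known, and to give it to them. The least harm then falls from polynomial to logarithmic at an explicit critical duration. We also obtain the minimax regret of two-armed contextual bandits whose contrast is smoother than their baseline.

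## 1 Introduction

Randomizing a patient is usually justified by equipoise, meaning real uncertainty about which treatment is better (Freedman, 1987). When effects depend on covariates, that uncertainty ends at different times for different patients. Minsker, Zhao and Cheng (2016) turned this into a design for learning individualized treatment rules (ITRs). Their active clinical trial keeps a confidence band for the treatment contrast, randomizes a patient if the band contains zero, and turns the patient away otherwise. Their premise is that the excluded patients have little to teach about the rule. For Lipschitz responses their analysis supports it: up to logarithms, the trial attains the rate of one that randomizes everyone screened.

We show that the premise fails once the contrast is smoother than Lipschitz. The failure cannot be seen by counting participants. It appears in the *duration* of the trial, which is the number of patients who must present. We determine the trade-off between duration and *harm*, the total outcome that participants lose through inferior treatment.

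Let there be $d$ covariates. Let the contrast have smoothness $\beta>1$, and the main effect, or prognosis, smoothness $\alpha\le\beta$. Put $K=\varepsilon^{-1-(d-1)/(2\beta)}$. The orders of the costs of an $\varepsilon$-optimal rule are as follows.

| Design | Participants | Duration | Harm |
|---|---|---|---|
| Randomize everyone | $K\varepsilon^{-1/(2\beta)}$ | $K\varepsilon^{-1/(2\beta)}$ | $K\varepsilon^{-1/(2\beta)}$ |
| Randomize the doubtful | $K$ | $K\varepsilon^{-1/2}$ | $K\varepsilon^{1/2}$ |
| Randomize a band of width $w\in[\varepsilon^{1/2},\varepsilon^{1/(2\beta)}]$ | $K$ | $K/w$ | $Kw$ |
| Treat and follow the clear cases ($\alpha>1$) | $K$ | $K\varepsilon^{-1/(2\alpha)}$ | $\log(1/\varepsilon)$ |

Our main theorem says that the last three rows make up the whole frontier over all sequential designs. A second theorem shows that no trial respecting equipoise escapes the slowdown, unless it follows up the clear cases and prognosis is as smooth as the contrast.

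Our work is related to several literatures. The participant count $K$ is known, up to logarithms, from active classification (Castro and Nowak, 2008; Locatelli, Carpentier and Kpotufe, 2017; see also Minsker, 2012), where waiting for a suitable subject is free. The first row is the plug-in rate of Audibert and Tsybakov (2007). The duration in the second row equals the passive sample size when only the boundary is smooth (Tsybakov, 2004), and its parametric analogue is an upper bound for selective sampling (Dekel, Gentile and Sridharan, 2012). Randomizing near a cutoff is a tie-breaker design, whose efficiency has been studied for a given cutoff (Owen and Varian, 2020; Kluger and Owen, 2023). The last row iterates a regression discontinuity design (Hahn, Todd and van der Klaauw, 2001) in its "donut" form (Barreca et al., 2011). That a known assignment rule can stand in for an experiment is also the idea of Narita and Yata (2021) and, for linear bandits, of Bastani, Bayati and Khosravi (2021).

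The nonparametric bandits of Perchet and Rigollet (2013) and Hu, Kallus and Mao (2022) use a single smoothness for both arms. Greenewald et al. (2017) and Krishnamurthy, Wu and Syrgkanis (2018) allow an arbitrary baseline and prove root-$n$ regret bounds for linear contrasts. Separate smoothness for contrast and baseline is standard in observational studies (Kennedy et al., 2024), and trade-offs between cumulative and final regret go back to Bubeck, Munos and Stoltz (2011). To our knowledge, the duration–harm frontier, its dependence on $\alpha$, and the lower bounds under equipoise are new.

Section 2 defines the costs of a trial, equipoise, and our designs. Section 3 states the main results, Section 4 applies them to planning, and Section 5 is a discussion. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Treatment Rules and the Costs of a Trial

Patients present one at a time, with independent covariates $X_1,\dots,X_n$ from a distribution $\Pi$ on $[0,1]^d$. We call $n$ the duration. Given the covariate and the treatment $A\in\{-1,1\}$, the outcome $R$ is independent of the past and has mean
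$$\eta_b(x)=\mathbb E[R\mid X=x,A=b]=m(x)+b f(x)/2 .$$
Here $m$ is the prognosis and $f$ the contrast. The value of a rule $D$ is $V(D)=\mathbb E\,\eta_{D(X)}(X)$. It is maximized by $D^*=\operatorname{sign}f$, and the regret of $D$ is
$$\mathcal R(D)=V(D^*)-V(D)=\int|f|\,I\{D\ne D^*\}\,d\Pi .$$

On seeing $X_i$, a *trial* may decline the patient, randomize by a fair coin, or prescribe a treatment. Its choice may depend on the past and on external randomness, so all response-adaptive allocations are included. Patients who are not declined are *participants*, and their outcomes are observed at once. The trial ends by reporting a rule $\widehat D$. We write $N$ for the number of participants and
$$H=\sum_{\text{participants }i}|f(X_i)|\,I\{A_if(X_i)<0\}$$
for the harm. Corollary 3.1 treats the case in which nobody can be declined.

### 2.2 Confidence Intervals and Equipoise

A lower bound is strongest when equipoise is defined leniently. We therefore regard a patient as settled only when an ordinary local polynomial interval is much shorter than that patient's treatment effect.

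Let $k=\lceil\beta\rceil-1$. For a dyadic cube $Q$ with center $x_Q$ and side $h_Q\ge1/n$, let $z_Q(x)$ be the vector of the $k'$ monomials of degree at most $k$ in $(x-x_Q)/h_Q$. Consider the first $\lceil h_Q^{-2\beta}\rceil$ randomized patients in $Q$, and let $\mathcal T_{i,Q}$ consist of those who precede patient $i$. Define
$$G_{i,Q}=k'I+\sum_{t\in\mathcal T_{i,Q}}z_Q(X_t)z_Q(X_t)^{\top},\qquad \widehat f_{i,Q}(x)=z_Q(x)^{\top}G_{i,Q}^{-1}\sum_{t\in\mathcal T_{i,Q}}2A_tR_t\,z_Q(X_t),$$
$$\mathrm{se}_{i,Q}(x)=\{z_Q(x)^{\top}G_{i,Q}^{-1}z_Q(x)\}^{1/2},\qquad W_i(x)=\min_{Q\ni x}\mathrm{se}_{i,Q}(x).$$
By Lemma A.2, the intervals $\widehat f_{i,Q}(x)\pm C_1\sqrt{\log n}\;\mathrm{se}_{i,Q}(x)$ all cover $f(x)$ with probability at least $1-1/n$.

**Definition.** A trial *respects equipoise with tolerance* $\Lambda$ if, under every distribution in the model, the following hold with probability at least $1-1/n$:

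1. every randomized patient has $|f(X_i)|\le\Lambda W_i(X_i)$;
2. every prescription satisfies $A_if(X_i)\ge0$.

It is an *exclusion trial* if, in addition, it never prescribes.

Suppose a trial randomizes a patient only when all the intervals above contain zero, and declines everyone else. Then it is an exclusion trial with $\Lambda=2C_1\sqrt{\log n}$. The same holds for any narrower band with the same coverage. The definition leaves a trial free to pass over eligible patients, and it places no restriction on the final analysis.

### 2.3 Band Trials

Our designs recruit near the current estimate of the boundary. An exponent $s\in[1,\beta]$ sets the width of the recruitment band. At level $j$, put
$$h_j=2^{-j},\qquad\delta_j=h_j^{\beta},\qquad w_j=\max(B\delta_j,\delta_j^{1/s}),\qquad\nu_j=\lceil\lambda_j\delta_j^{-2}\rceil .$$
Unless stated otherwise, $\lambda_j=\lambda(J-j+1)$, where $J$ is the last level. The constants $B,j_0,\lambda$ and a compact set $\mathcal P$ of polynomials are fixed in Appendix A.2.

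There are two modes. In the *randomized mode*, $S_1=S_{-1}=[-1,1]$. In the *follow-up mode*, used with $s=\alpha>1$, we take $S_1=[1,2]$ and $S_{-1}=[-2,-1]$. For an interval or cube $S$, let $\Gamma_S$ be the reproducing kernel of the polynomials of degree at most $k$ under the uniform law on $S$. It is a polynomial, so it is also defined outside $S$.

**Algorithm 1.**

1. Randomize the first $\lceil\lambda J\rceil$ patients. Use them, as in Appendix A.2, to sort the dyadic cubes of side $h_{j_0}$ into cubes of known sign and *charts*. On a chart we write $x=(y,t)$, where $t$ is one covariate, reflected if necessary, in which $f$ increases. The boundary there is a graph $t=\varphi(y)$, and the pilot gives a first polynomial approximation to $\varphi$.

2. For $j=j_0+1,\dots,J$, divide the $y$-projection of each chart into dyadic *cells* of side $h_j$. For all cells $q$ in parallel, with $\pi$ the polynomial of the parent cell:

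   (a) Recruit $\nu_j$ patients at $(y_i,\pi(y_i)+w_jv_i)$, with $(y_i,v_i)$ uniform on $q\times(S_1\cup S_{-1})$. Randomize them, or, in the follow-up mode, prescribe $A_i=\operatorname{sign}v_i$.

   (b) Estimate $F(y,v)=f(y,\pi(y)+w_jv)$ on $q\times[-1,1]$ by
   $$\widehat F(y,v)=\frac1{\nu_j}\sum_i2A_iR_i\,\Gamma_q(y,y_i)\,\Gamma_{S_{A_i}}(v,v_i).$$

   (c) Among $\pi'\in\mathcal P$ with $\sup_q|\pi'-\pi|\le w_j$, let $\pi_q$ minimize $\sup_{y\in q}|\widehat F(y,\{\pi'(y)-\pi(y)\}/w_j)|$.

3. On a chart, report $\operatorname{sign}\{t-\pi_q(y)\}$, where $q$ is the level-$J$ cell containing $y$. Elsewhere report the known sign.

When $d=1$, each chart has one cell per level and $\pi_q$ is a number. With $s=1$ the band is as wide as the current uncertainty, and the algorithm is a higher-order version of the trial of Minsker, Zhao and Cheng. With $s>1$, the randomized mode also enrolls patients whose better treatment is known. The follow-up mode declines everyone in the central band, including all the doubtful patients.

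## 3 Theoretical Analysis

For $r>0$, let $\|g\|_r$ be the Hölder norm. It is the largest of the sup-norms of the partial derivatives of order at most $\lceil r\rceil-1$ and the Hölder constants of those of top order, with exponent $r-\lceil r\rceil+1$ and in $\ell_1$ distance. Let $\|g\|_0$ be the sup-norm. The model consists of all distributions satisfying the following conditions, with known constants.

**(A0)** $\|f\|_\beta\le L$ and $\|m\|_\alpha\le L$, where $\beta>1$ and $0\le\alpha\le\beta$.

**(A1)** $|R|\le M$, where $M\ge2L$.

**(A2)** $\Pi$ is fixed and known, with a density $p$ bounded away from zero and infinity on $[0,1]^d$.

**(A3)** Whenever $|f(x)|\le\rho$, some coordinate $l$ has $|\partial_lf(x)|\ge\rho$ and $\rho\le x_l\le1-\rho$. Here $0<\rho\le\min(L,1)/32$.

Condition (A3) holds for some $\rho$ whenever zero is a regular value of $f$ on every face of the cube, the interior included. This is the generic situation: by Sard's theorem, for $f\in C^d$ it holds for $f-\tau$ at almost every treatment cost $\tau$. The location and topology of the boundary are unknown. The condition implies the margin condition with exponent one (Lemma A.1).

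Constants $c,C$, and those implicit in $\asymp$, depend only on the model and may change from line to line. Suprema of expectations are over the model. Set
$$\kappa=2+\frac{d-1}{\beta},\qquad a=\max(\alpha,1),\qquad K=\varepsilon^{-\kappa/2},\qquad T_s=K\varepsilon^{-1/(2s)} ,$$
so that $T_\beta\le T_a\le T_1$. A trial is *$\varepsilon$-accurate* if $\sup\mathbb E\,\mathcal R(\widehat D)\le\varepsilon$. Let $H^*(n,\varepsilon)$ be the infimum of $\sup\mathbb EH$ over all $\varepsilon$-accurate trials of duration $n$.

**Theorem 3.1.** *There are $c,C>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) Every $\varepsilon$-accurate trial has $n\ge cT_\beta$ and $\sup\mathbb EN\ge cK$.*

*(b) If $\alpha\le1$ and $n\ge CT_\beta$, then*
$$H^*(n,\varepsilon)\asymp\max\{K^2/n,\;K\sqrt\varepsilon\}.$$

*(c) If $\alpha>1$, then*
$$H^*(n,\varepsilon)\asymp\begin{cases}K^2/n,&CT_\beta\le n\le cT_\alpha,\\ \log(1/\varepsilon),&n\ge CT_\alpha.\end{cases}$$

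*Algorithm 1 attains all the upper bounds with at most $CK$ participants.*

Thus the whole frontier is attained with the minimal order of participants, and a count of participants cannot distinguish its points. When $1<\alpha<\beta$ the frontier has a cliff. Lengthening the trial by a constant factor near $T_\alpha$ lowers the necessary harm from $K\varepsilon^{1/(2\alpha)}$ to $\log(1/\varepsilon)$.

The next theorem places no budget on harm. It asks only that equipoise be respected.

**Theorem 3.2.** *Let $n$ be large, $1\le\Lambda\le n$, and $\varepsilon_n=(n\Lambda\sqrt{\log n})^{-2/(\kappa+1)}$.*

*(a) Every exclusion trial with tolerance $\Lambda$ has $\sup\mathbb E\,\mathcal R(\widehat D)\ge c\,\varepsilon_n$, even if $m$ is known. If $\Lambda\ge C\sqrt{\log n}$, some exclusion trial has $\sup\mathbb E\,\mathcal R(\widehat D)\le C(\log n/n)^{2/(\kappa+1)}$.*

*(b) Every trial that respects equipoise with tolerance $\Lambda$ has*
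$$\sup\mathbb E\,\mathcal R(\widehat D)\ge c\min\{\varepsilon_n,\;n^{-2/(\kappa+1/a)}\}.$$
*If $\alpha>1$ and $\Lambda\ge C\sqrt{\log n}$, the follow-up mode respects equipoise and has $\sup\mathbb E\,\mathcal R(\widehat D)\le Cn^{-2/(\kappa+1/\alpha)}$.*

For polylogarithmic tolerance, the minimax regret is therefore, up to logarithms,
$$n^{-2/\{2+1/s+(d-1)/\beta\}},$$
where $s=\beta$ for unrestricted trials, $s=a$ under equipoise, and $s=1$ for exclusion trials. Smoothness *along* the boundary can be used by all three. Smoothness of the contrast *across* it can be used under equipoise only as far as prognosis shares it. With one biomarker, an exclusion trial is held to $n^{-2/3}$ however smooth the contrast is, while the unrestricted rate approaches $n^{-1}$.

**Remark 1.** Call $(m_0,f_0)$ an *interior point* if it satisfies (A0) with $L/4$ and (A3) with $2\rho$, and $f_0$ has a zero. An example is $m_0=0$, $f_0=L(x_d-1/2)/4$. All the polynomial lower bounds are proved on a shrinking sup-norm neighborhood of an arbitrary interior point, with constants that may depend on the point. They do not rely on an unusual covariate law or boundary.

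If no patient can be declined, a trial is a two-armed contextual bandit and $H$ is its cumulative regret.

**Corollary 3.1.** *Over trials that decline nobody,*
$$\inf\,\sup\mathbb EH\asymp n^{\,1-2/\{2+1/\max(\alpha,1)+(d-1)/\beta\}}.$$

At $\alpha=\beta$ this is $n^{d/(2\beta+d)}$, the exponent of Hu, Kallus and Mao (2022) for margin exponent one. For $\alpha<\beta$ it is polynomially larger, although $\alpha$ has no effect on the rate of a conventional randomized trial.

## 4 Sample Size Consideration

Suppose that $n$ patients can be screened and that the resulting rule will be applied to $\Phi\ge n$ future patients. As in Anscombe (1963), we count the loss to both groups.

**Corollary 4.1.** *If $\alpha\le1$, then for large $n$ and all $\Phi\ge n$,*
$$\inf\,\sup\mathbb E\{H+\Phi\,\mathcal R(\widehat D)\}\asymp\Phi\max\{(n\Phi)^{-1/(\kappa+1)},\;n^{-2\beta/(2\beta+d)}\}.$$

While the first term dominates, the best target is $\varepsilon\asymp(n\Phi)^{-1/(\kappa+1)}$. The trial should enroll of order $K$ patients from a band of width
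$$K/n\asymp\sqrt{\Phi/n}\,\sqrt\varepsilon .$$
This band is wider than the final uncertainty $\sqrt\varepsilon$ by the factor $\sqrt{\Phi/n}$. By Theorem 3.2, insisting on equipoise multiplies the total loss by $(\Phi/n)^{1/(\kappa+1)}$, up to logarithms. Equipoise is thus nearly optimal when the future population is comparable to the screened one, and polynomially suboptimal when it is polynomially larger.

## 5 Discussion

Patients whose better treatment is known can carry most of the available information about the decision boundary, because they far outnumber the doubtful ones. Whether that information can be collected without harming them depends on the prognosis, which plays no part in the optimal rule itself.

Several restrictions should be kept in mind. The upper bounds use (A3), a known covariate law and known smoothness, and we have not determined the frontier for other margin exponents. The follow-up mode depends on $\alpha>1$ for its validity, whereas the randomized mode needs no smoothness of $m$. The lower bounds on harm perturb both arms, so they do not cover trials in which one arm's response is known from external data. Finally, the results concern orders of magnitude, and we have not studied finite-sample performance.

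## A Technical Proofs

### A.1 Preliminaries

**Lemma A.1.** *For every cube $Q\subset[0,1]^d$ of side $h$ and every $u>0$, we have $\Pi(Q\cap\{|f|\le u\})\le Ch^{d-1}u$.*

*Proof.* This is trivial for $u\ge\rho$. Otherwise, split $Q$ into boundedly many cubes on which each $\partial_lf$ varies by at most $\rho/2$. This is possible since $\beta>1$. On a subcube meeting $\{|f|\le u\}$, (A3) gives an $l$ with $|\partial_lf|\ge\rho/2$ throughout. Each line in that direction meets the set in length at most $4u/\rho$. Apply Fubini's theorem. ∎

Since $1\le|z_Q(x)|^2\le k'$ on $Q$,
$$\{k'(1+|\mathcal T_{i,Q}|)\}^{-1}\le\mathrm{se}_{i,Q}(x)^2\le1,\qquad\det(G_{i,Q}/k')\le(1+n)^{k'}.\tag{A.1}$$

**Lemma A.2.** *For $n\ge2$, with probability at least $1-1/n$, $|\widehat f_{i,Q}(x)-f(x)|\le C_1\sqrt{\log n}\;\mathrm{se}_{i,Q}(x)$ for all $i$, $Q$ and $x\in Q$.*

*Proof.* We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $z_t$ be predictable vectors, $\xi_t$ conditionally $\sigma$-sub-Gaussian errors, and $G_i=G_0+\sum_{t\le i}z_tz_t^\top$ with $G_0$ positive definite. Then, with probability at least $1-\tau$, for all $i$,
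$$\Big|G_i^{-1/2}\sum_{t\le i}z_t\xi_t\Big|^2\le\sigma^2\log\frac{\det G_i}{\tau^2\det G_0}.$$

For randomized patients, $\xi_t=2A_tR_t-f(X_t)$ is bounded and conditionally centered. There are at most $2n^d$ cubes, so with $\tau=n^{-d-1}/2$ the left side is at most $C\log n$ for all of them.

On $Q$, Taylor's theorem gives $f=z_Q^\top\gamma+e$ with $|\gamma|\le C$ and $|e|\le Ch_Q^\beta$. By Cauchy–Schwarz,
$$|\widehat f_{i,Q}(x)-f(x)|\le\mathrm{se}_{i,Q}(x)\Big\{C\sqrt{\log n}+\sqrt{k'}|\gamma|+Ch_Q^\beta|\mathcal T_{i,Q}|^{1/2}\Big\}+Ch_Q^\beta .$$
Finally, $|\mathcal T_{i,Q}|\le2h_Q^{-2\beta}$, so (A.1) gives $h_Q^\beta\le C\,\mathrm{se}_{i,Q}(x)$. ∎

### A.2 Properties of the Band Trial

The constants are chosen in the order $r,\mathcal P,C_0,B,j_0,\lambda$. Here $C_0\ge1$ is the constant in (A.2) and Lemma A.3, and $B=2^{\beta+2}C_0$. We take $j_0$ so large that for $j>j_0$ we have $B\delta_j\le h_j$, and also $B\delta_j\le\delta_j^{1/\alpha}$ if $\alpha>1$. Then, uniformly in $s$,
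$$w_j\le h_j,\qquad2^{-\beta}w_j\le w_{j+1}\le w_j/2,\qquad w_{j+1}\ge4C_0\delta_j ,$$
and $w_j^\alpha=\delta_j$ in the follow-up mode.

#### A.2.1 The pilot

Let $\mathcal F$ be the set of contrasts in the model, and let $\iota=\rho\delta_{j_0}/4$. The Hölder ball is compact in $C^1$. Hence there is $\iota'>0$ such that members of $\mathcal F$ within $\iota'$ in $L_2(\Pi)$ are within $\iota$ in $C^1$. Let $\tilde f$ be the least squares fit to the pilot values $2A_iR_i$ over a finite sup-norm $\iota'/2$-net contained in $\mathcal F$. By Hoeffding's inequality, $\|\tilde f-f\|_{C^1}\le\iota$ except with probability $Ce^{-c\lambda J}$. On this event we say that the pilot *succeeds*.

Choose $r\le\rho$ so that first derivatives of members of $\mathcal F$ vary by at most $\rho/4$ over sup-distance $r$. Let $Q$ be a dyadic cube of side $h_{j_0}\le r$. If $|\tilde f|>\iota$ on $Q$, assign it the sign of $\tilde f$.

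Otherwise $Q$ is a chart. Pick $x^0\in Q$ with $|\tilde f(x^0)|\le\iota$, and let $t$ be the coordinate that (A3) supplies for $\tilde f$ at $x^0=(y^0,t^0)$, oriented so that the derivative is positive. Let $q_0$ be the $y$-projection of $Q$, and $\mathsf I=[t^0-r,t^0+r]\subset[0,1]$.

If the pilot succeeds, both $\partial_tf$ and $\partial_t\tilde f$ are at least $\rho/2$ on $q_0\times\mathsf I\supset Q$. Both functions are at most $2\iota+Ldh_{j_0}$ in absolute value on $q_0\times\{t^0\}$. For large $j_0$, their zero sets in $q_0\times\mathsf I$ are therefore graphs of functions $\varphi,\tilde\varphi$ within $r/4$ of $t^0$, and $|\varphi-\tilde\varphi|\le2\iota/\rho$. By implicit differentiation, their $\beta$-norms on $q_0$ are at most some $L'=L'(L,\rho,\beta,d)$.

Let $\mathcal P$ be a compact set of polynomials of degree at most $k$ that contains all Taylor polynomials of functions of $\beta$-norm at most $L'$. Let $\pi_{q_0}$ be the Taylor polynomial of $\tilde\varphi$ at the center of $q_0$. Writing $e_q=\sup_q|\pi_q-\varphi|$, we have
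$$e_{q_0}\le C_0\delta_{j_0}.\tag{A.2}$$
Level $j$ moves a polynomial by at most $w_j$, and $\sum_{j>j_0}w_j\le h_{j_0}$. So for large $j_0$ all bands stay inside $q_0\times\mathsf I$. This last fact involves only $\tilde f$, so the algorithm is well defined even if the pilot fails.

#### A.2.2 Recruitment

The target covariate density $p_q$ of a level-$j$ cell is at most $1/(h_j^{d-1}w_j)$, and the supports of these densities have bounded overlap. Put $\vartheta=ch_j^{d-1}w_j$, and offer a patient at $x$ to cell $q$ with probability $\vartheta p_q(x)/p(x)$. For small $c$ these probabilities sum to at most one. Each arrival is then offered to $q$ with probability $\vartheta$, and given the offer its covariate has density $p_q$.

Level $j$ lasts $\lceil2\nu_j/\vartheta\rceil$ arrivals, and each cell accepts its first $\nu_j$ offers. A cell that receives fewer keeps its parent's polynomial. By Chernoff's bound this has probability at most $e^{-\nu_j/4}$.

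#### A.2.3 Error bounds

Call a level-$j$ cell *lost* if $e_q>w_{j+1}/2$. By (A.2), no initial cell is lost when the pilot succeeds.

**Lemma A.3.** *Condition on the history before level $j$. Suppose the pilot succeeded and the parent of $q$ is not lost. Then*
$$P(e_q>C_0\delta_j+u)\le Ce^{-c\nu_ju^2},\qquad0<u\le1,$$
*with $C_0,c,C$ independent of $B,j_0,\lambda$ and $s$.*

*Proof.* Suppose the cell fills its quota. In both modes, $A_i$ is a fair sign and, given $A_i=b$, the pair $(y_i,v_i)$ is uniform on $q\times S_b$. Thus $\mathbb E\widehat F(y,v)$ is the average over $y'\in q$ of $\Gamma_q(y,y')$ times
$$\sum_{b=\pm1}\frac b{|S_b|}\int_{S_b}\Gamma_{S_b}(v,v')\,\eta_b\big(y',\pi(y')+w_jv'\big)\,dv' .$$

In the randomized mode $m$ cancels, and polynomial reproduction shows that this expression is $F(y',v)+O(w_j^\beta)$. In the follow-up mode each $\eta_b$ has bounded $\alpha$-norm, and reproduction for each arm gives $F(y',v)+O(w_j^\alpha)$. Both errors are $O(\delta_j)$. Also $F(\cdot,v)$ has bounded $\beta$-norm on $q$, because $\pi\in\mathcal P$. Reproduction in $y$ then gives $\|\mathbb E\widehat F-F\|_\infty\le C\delta_j$.

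The function $\widehat F-\mathbb E\widehat F$ is a combination of boundedly many bounded polynomials, whose coefficients are averages of $\nu_j$ independent, bounded, centered variables. So its sup-norm $\xi$ satisfies $P(\xi>u)\le Ce^{-c\nu_ju^2}$.

The Taylor polynomial of $\varphi$ at the center of $q$ is within $C\delta_j\le w_j/2$ of $\varphi$ on $q$. As the parent is not lost, this polynomial is feasible in step 2(c). Comparing $\pi_q$ with it,
$$\tfrac\rho2\,e_q\le\sup_{y\in q}|f(y,\pi_q(y))|\le2\|\widehat F-F\|_\infty+C\delta_j\le2\xi+C\delta_j .$$
Adding the probability of an unfilled quota proves the claim. ∎

**Lemma A.4.** *Let $\lambda$ be a large constant and let $J$ be large. The following hold uniformly in $s$.*

*(i) Algorithm 1 has expected regret at most $C\delta_J^2$, at most $C\delta_J^{-\kappa}$ participants, and duration at most $C\delta_J^{-\kappa-1/s}$. Its expected harm is at most $C\delta_J^{-\kappa+1/s}$ in the randomized mode and $CJ$ in the follow-up mode.*

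*(ii) With $s=1$ and $\lambda_j=\lambda J$, the randomized mode has expected regret at most $C\delta_J^2$ and duration at most $CJ\delta_J^{-\kappa-1}$.*

*(iii) In the follow-up mode, and in case (ii), the probability that the pilot fails or some cell is lost is at most $\delta_J^{\kappa+2}$.*

*Proof.* Level $j$ has at most $Ch_j^{1-d}$ cells. It therefore uses at most $C\lambda_j\delta_j^{-\kappa}$ participants and $C\lambda_j\delta_j^{-\kappa}/w_j$ arrivals. Summing, and using $w_J\asymp\delta_J^{1/s}$, gives the bounds on participants and duration. For large $\lambda$, a failed pilot contributes negligibly to every expectation below, so assume it succeeds.

Put $\omega_i=(w_i/\delta_i)^2\ge1$. Apply Lemma A.3 with $u=w_{i+1}/4$. The probability that a level-$i$ cell is lost while its parent is not is at most
$$C\exp(-c\lambda_i\omega_i).\tag{A.3}$$
On that event every descendant has error at most $w_i/2+\sum_{i'\ge i}w_{i'}\le3w_i$.

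For a level-$j$ cell, split according to its first lost proper ancestor, and integrate Lemma A.3 when there is none. This gives
$$\mathbb Ee_q^2\le C\delta_j^2+C\sum_{j_0<i<j}\delta_i^2\,\omega_ie^{-c\lambda_i\omega_i}\le C\delta_j^2+C\sum_{j_0<i<j}\delta_i^2e^{-c\lambda(J-i+1)}\le C\delta_j^2$$
for large $\lambda$. A final cell contributes at most $Ch_J^{d-1}e_q^2$ to the regret, which proves the regret bounds.

A patient recruited at level $j$ has $|f|\le L(2w_j+e_{\rm parent})$. The expected harm in the randomized mode is thus at most
$$CJ+C\sum_j\lambda_j\delta_j^{-\kappa}w_j\le C\delta_J^{-\kappa}w_J ,$$
where we used $w_j\le w_J\delta_j/\delta_J$ and $\kappa\ge2$.

In the follow-up mode, $\omega_i=2^{2i\beta(1-1/\alpha)}\ge ci$, so $\lambda_i\omega_i\ge c\lambda J$. The same inequality holds in case (ii). A union bound in (A.3) gives (iii) for large $\lambda$.

Finally, if no cell is lost, then $|\pi-\varphi|\le w_j/2$ in every cell, while prescribed patients have $|t-\pi(y)|\ge w_j$. All prescriptions are then correct. The expected harm in the follow-up mode is therefore at most $CJ+C\delta_J^{-\kappa}\delta_J^{\kappa+2}$. ∎

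### A.3 Three Families of Alternatives

Fix an interior point $(m_0,f_0)$. By (A3) and the implicit function theorem, the zero set of $f_0$ contains a piece of a $C^1$ graph inside the open cube. For small $h$, choose points $x^{(j)}$ on this piece, of order $h^{1-d}$ in number, such that the cubes $U_j=x^{(j)}+[-h,h]^d$ are disjoint and lie in $[0,1]^d$.

Let $\psi$ be smooth, with $0\le\psi\le1$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. For a small constant $\theta\le1$ and a sign vector $\sigma$, set
$$\zeta=\theta h^\beta,\qquad g_\sigma(x)=\zeta\sum_j\sigma_j\,\psi\Big(\frac{x-x^{(j)}}h\Big),\qquad f_\sigma=f_0+g_\sigma .$$
Since $\|g_\sigma\|_\beta\le C\theta$, the contrast $f_\sigma$ satisfies (A3) and $\|f_\sigma\|_\beta\le L/2$. Outcomes take the values $\pm M$, so under (A0) their probabilities lie in $[1/8,7/8]$. We pair $f_\sigma$ with three choices of prognosis.

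**Family I.** Take $m_\sigma=m_0$.

**Family II.** Let $w=h^{\beta/a}$, so that $\zeta\le w\le h$. Let $\chi$ be smooth, with $|\chi|\le1$ and $\chi(t)=\operatorname{sign}t$ for $|t|\ge1$. Take
$$m_\sigma=m_0-\tfrac12\,g_\sigma\,\chi(f_0/w).$$
In the variable $x/w$, both $g_\sigma/\zeta$ and $\chi(f_0/w)$ have bounded $a$-norm, because $w\le h$ and $1\le a\le\beta$. Hence $\|m_\sigma-m_0\|_\alpha\le C\zeta w^{-a}=C\theta$, and (A0) holds. The mean on arm $b$ changes by
$$\tfrac12\,g_\sigma\,\{b-\chi(f_0/w)\},$$
which vanishes where $bf_0\ge w$. Outside a strip, correctly treated patients therefore reveal nothing about $\sigma$.

**Family III** (for $\alpha\le1$). Take $m_\sigma=m_0+(|f_0|-|f_\sigma|)/2$. The added function is bounded by $\zeta/2$ and is $L/2$-Lipschitz. Its $\alpha$-norm is at most $L/2$ for small $h$, so (A0) holds. The mean on arm $b$ is
$$m_0+|f_0|/2-|f_\sigma|\,I\{bf_\sigma<0\}.$$
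It depends on $\sigma$ only through the harm done to the patient.

Let $Z$ be the number of participants in $\bigcup_jU_j$, and let $Z'$ be the number of those with $A_if_\sigma(X_i)<2w$. Write $\overline{\mathbb E}$ for expectation with $\sigma$ uniform.

**Lemma A.5.** *There are $c_1,c_2>0$, independent of $\theta$ and $h$, such that any trial has $\overline{\mathbb E}\,\mathcal R(\widehat D)\ge c_2\zeta^2$ in each of the following cases:*

- *in Family I, if $\zeta^2\,\overline{\mathbb E}Z\le c_1h^{1-d}$;*
- *in Family II, if $\zeta^2\,\overline{\mathbb E}Z'\le c_1h^{1-d}$;*
- *in Family III, if $\zeta\,\overline{\mathbb E}H\le c_1h^{1-d}$.*

*Proof.* We use Assouad's method in mutual information form. Let $O_j$ be the part of $x^{(j)}+[-h/2,h/2]^d$ where $|f_0|\le\zeta/2$. It contains the points within vertical distance $\zeta/L$ of the zero graph over a cube of side $ch$. So $\Pi(O_j)\ge ch^{d-1}\zeta$, and $\sigma_jf_\sigma\ge\zeta/2$ on $O_j$. If $\widehat\sigma_j$ is the $\Pi$-majority value of $\widehat D$ on $O_j$, then
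$$\mathcal R(\widehat D)\ge c\,\zeta^2h^{d-1}\sum_jI\{\widehat\sigma_j\ne\sigma_j\}.\tag{A.4}$$

For a participant $i$, let $p_{ij}$ be the posterior probability of $\sigma_j=1$, given the other signs and everything observed before $R_i$. Let $\Delta_{ij}$ be the difference between the means of $R_i$ under $\sigma_j=\pm1$. It is at most $2\zeta$ in size and vanishes unless $X_i\in U_j$.

Covariates and decisions are independent of $\sigma$ given the past. The chain rule and the $\chi^2$ bound on Kullback–Leibler divergence therefore give
$$\sum_j\mathrm{MI}(\sigma_j;\text{data}\mid\sigma_{-j})\le C\,\overline{\mathbb E}\sum_{i,j}p_{ij}(1-p_{ij})\Delta_{ij}^2 .\tag{A.5}$$

In Family I the right side is at most $C\zeta^2\overline{\mathbb E}Z$. In Family II, $\Delta_{ij}\ne0$ forces $A_if_0(X_i)<w$, and hence $A_if_\sigma(X_i)<2w$. The right side is then at most $C\zeta^2\overline{\mathbb E}Z'$.

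In Family III, $|\Delta_{ij}|=|H^+-H^-|$, where $H^\pm\ge0$ are the harms to patient $i$ under $\sigma_j=\pm1$. Consequently
$$p_{ij}(1-p_{ij})\Delta_{ij}^2\le2\zeta\,\{p_{ij}H^++(1-p_{ij})H^-\}\,I\{X_i\in U_j\}.$$
The term in braces is the conditional expected harm, so the right side of (A.5) is at most $C\zeta\,\overline{\mathbb E}H$.

In each case, for small $c_1$, at least half of the terms on the left of (A.5) are at most $(\log2)/2$. For these $j$, Fano's inequality gives $P(\widehat\sigma_j\ne\sigma_j)\ge1/10$. Now apply (A.4). ∎

### A.4 Proof of Theorem 3.1

*Upper bounds.* Take the least $J$ for which the regret bound in Lemma A.4(i) is at most $\varepsilon$, so that $\delta_J\asymp\sqrt\varepsilon$. The randomized mode has at most $CK$ participants, duration at most $C'T_s$, and expected harm at most $CK\varepsilon^{1/(2s)}$.

If $n\ge C'T_\beta$, take the least $s\in[1,\beta]$ with $C'T_s\le n$. Either $s=1$ or $\varepsilon^{1/(2s)}=C'K/n$. This gives the upper bound in (b), and the first in (c) because $T_\alpha\le T_1$. The follow-up mode gives the second.

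*Polynomial lower bounds.* Fix $\theta$ and choose $h$ so that $c_2\zeta^2=2\varepsilon$. Then
$$h\asymp\varepsilon^{1/(2\beta)},\qquad w\asymp\varepsilon^{1/(2a)},\qquad h^{1-d}\zeta^{-2}\asymp K .$$
An $\varepsilon$-accurate trial must violate every applicable condition of Lemma A.5.

Family I gives $\overline{\mathbb E}Z\ge cK$. Since $Z\le N$ and $\overline{\mathbb E}Z\le Cnh$, this proves (a).

In Family II, let $u\ge2w$. A patient counted in $Z'$ either has $|f_\sigma|\le u$ or suffers harm greater than $u$. By Lemma A.1,
$$c_3K\le\overline{\mathbb E}Z'\le C_3nu+\sup\mathbb EH/u .$$
The choice $u=c_3K/(2C_3n)$ is allowed when $n\le cT_a$, and it yields $\sup\mathbb EH\ge cK^2/n$.

If $\alpha\le1$, Family III gives $\sup\mathbb EH\ge cK\sqrt\varepsilon$ for every $n$. When $n>cT_1$ we have $K^2/n\le CK\sqrt\varepsilon$. So the lower bound in (b) holds for all $n$.

*The logarithmic lower bound.* Compare the constant pairs $(m,f)=(-L/2,L)$ and $(L/2,-L)$, with outcomes $\pm M$. Both belong to the model, and they agree on arm $1$. The Kullback–Leibler divergence between the two laws of the trial is therefore at most $C\,\mathbb EH$, computed under the first pair.

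The $\Pi$-majority value of $\widehat D$ tests between the pairs with total error at most $4\varepsilon/L$. By the Bretagnolle–Huber inequality, any test has total error at least $e^{-\mathrm{KL}}/2$. Hence $\mathbb EH\ge c\log(1/\varepsilon)$. ∎

### A.5 Proof of Theorem 3.2

*Lower bounds.* Let $h$ be the largest dyadic number with $h^{2\beta}\le c_4\varepsilon_n$, for a small constant $c_4$. For (b), require also that $h^{2\beta}\le n^{-2/(\kappa+1/a)}$. Since $1\le\Lambda\le n$, we have $1/n\le h\le n^{-c}$ for large $n$. We first show that, with high probability, no dyadic cube $Q$ of side $h$ collects $\lceil h^{-2\beta}\rceil$ randomized patients.

Sum over the first $\lceil h^{-2\beta}\rceil$ randomized patients in $Q$, or over all of them if there are fewer. Each multiplies $\det G_{i,Q}$ by $1+\mathrm{se}_{i,Q}(X_i)^2$. On the event in the definition of equipoise, (A.1) gives the elliptical potential bound
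$$\sum_if(X_i)^2\le\Lambda^2\sum_i\mathrm{se}_{i,Q}(X_i)^2\le2\Lambda^2\sum_i\log\{1+\mathrm{se}_{i,Q}(X_i)^2\}\le2k'\Lambda^2\log(1+n).$$
Put $u=2\Lambda h^\beta\sqrt{k'\log(1+n)}$. At most $h^{-2\beta}/2$ of these patients have $|f|>u$.

By Lemma A.1, the expected number of all arrivals in $Q$ with $|f|\le u$ is at most
$$Cnh^{d-1}u\le C\,n\Lambda\sqrt{\log n}\;h^{\beta(\kappa+1)}\,h^{-2\beta}\le h^{-2\beta}/4$$
for small $c_4$. By Chernoff's bound, every such cube has fewer than $h^{-2\beta}/2$ of these arrivals, except with probability $h^{-d}\exp(-h^{-2\beta}/12)\le1/n$.

Thus, under every distribution in the model, with probability at least $1-2/n$, every cube of side $h$ has fewer than $h^{-2\beta}$ randomized patients and all prescriptions are correct. The complementary event adds at most $2$ to any expected count of patients.

The set $\bigcup_jU_j$ meets at most $Ch^{1-d}$ of these cubes. For an exclusion trial, Family I therefore has $\overline{\mathbb E}Z\le Ch^{1-d-2\beta}$.

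For (b), use Family II. A correctly prescribed patient counts in $Z'$ only if $|f_\sigma|<2w$. Hence
$$\overline{\mathbb E}Z'\le Ch^{1-d-2\beta}+Cnw\le Ch^{1-d-2\beta},$$
by the extra requirement on $h$.

These constants do not depend on $\theta$. For small $\theta$, Lemma A.5 applies and gives regret at least $c_2\theta^2h^{2\beta}$. This proves both lower bounds. In (a) the prognosis was the same under all alternatives.

*Upper bounds.* Use the design of Lemma A.4(ii) for (a), and the follow-up mode for (b). Take the largest $J$ whose duration bound is at most $n$. Then $J\asymp\log n$, the stated regret bounds follow, and $\delta_J^{\kappa+2}\le1/n$. It remains to check equipoise when the pilot succeeds and no cell is lost.

During the pilot, $|f|\le L$, and $W_i\ge c/\sqrt J$ by (A.1). The follow-up mode randomizes nobody afterwards and its prescriptions are correct, which settles (b).

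In (a), a patient randomized at level $j$ has $|f(X_i)|\le3Lw_j/2\le C\delta_j$. If $h_Q>h_j$, then $|\mathcal T_{i,Q}|\le2\delta_j^{-2}$ by definition. If $h_Q\le h_j$, then $Q$ meets boundedly many recruitment regions at each level up to $j$, so $|\mathcal T_{i,Q}|\le CJ\delta_j^{-2}$. By (A.1), $W_i(X_i)\ge c\delta_j/\sqrt J$. Therefore $|f(X_i)|\le C\sqrt{\log n}\,W_i(X_i)$. ∎

### A.6 Proofs of the Corollaries

*Corollary 3.1.* Let $\varepsilon=c'n^{-2/(\kappa+1/a)}$, with $c'$ so small that $n\le cT_a$. Given a trial that declines nobody, report the assignment rule it used at a uniformly chosen time, with its random coins held fixed. This rule has expected regret $\mathbb EH/n$. Either $\sup\mathbb EH>n\varepsilon$, or the trial is $\varepsilon$-accurate. In the second case Section A.4 gives
$$\sup\mathbb EH\ge cK^2/n\asymp n\varepsilon^{1/a}\ge n\varepsilon .$$

For the upper bound, divide time into blocks of length $2^i$, treating boundedly many initial patients arbitrarily. In block $i$, run Algorithm 1 with $s=a$, in the follow-up mode if $\alpha>1$, to accuracy $\varepsilon^{(i)}=C2^{-2i/(\kappa+1/a)}$. Treat the patients it declines by the rule from the previous block. By Lemma A.4, each of the two groups has expected harm at most $C2^i\varepsilon^{(i)}$. Since $\kappa+1/a>2$, these terms grow geometrically, and their sum has the stated order. ∎

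*Corollary 4.1.* A trial that is not $\varepsilon$-accurate has worst-case loss above $\Phi\varepsilon$. By Theorem 3.1(a), this applies to every trial when $\varepsilon=c'n^{-2\beta/(2\beta+d)}$ with $c'$ small. When $\varepsilon=(n\Phi)^{-1/(\kappa+1)}$, an $\varepsilon$-accurate trial has $\sup\mathbb EH\ge cK^2/n=c\Phi\varepsilon$ by Section A.4. This proves the lower bound.

Conversely, let $\varepsilon$ be a large constant times the maximum in the statement. Then $n\ge CT_\beta$ and $K^2/n\le\Phi\varepsilon$. Also $K\sqrt\varepsilon\le\varepsilon\sqrt{n\Phi}\le\Phi\varepsilon$. Theorem 3.1(b) completes the proof. ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* 58.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.

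Barreca, A., Guldi, M., Lindo, J. and Waddell, G. (2011). Saving babies? Revisiting the effect of very low birth weight classification. *Quart. J. Econ.* 126.

Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Sci.* 67.

Bubeck, S., Munos, R. and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.* 412.

Castro, R. and Nowak, R. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54.

Dekel, O., Gentile, C. and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *J. Mach. Learn. Res.* 13.

Freedman, B. (1987). Equipoise and the ethics of clinical research. *N. Engl. J. Med.* 317.

Greenewald, K., Tewari, A., Klasnja, P. and Murphy, S. (2017). Action centered contextual bandits. *NeurIPS*.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

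Hu, Y., Kallus, N. and Mao, X. (2022). Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Oper. Res.* 70.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kluger, D. and Owen, A. (2023). Kernel regression analysis of tie-breaker designs. *Electron. J. Stat.* 17.

Krishnamurthy, A., Wu, Z. S. and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.

Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*. arXiv:1703.05841.

Minsker, S. (2012). Plug-in approach to active learning. *J. Mach. Learn. Res.* 13. arXiv:1104.1450.

Minsker, S., Zhao, Y.-Q. and Cheng, G. (2016). Active clinical trials for personalized medicine. *J. Amer. Statist. Assoc.* 111. arXiv:1404.2971.

Narita, Y. and Yata, K. (2021). Algorithm is experiment: machine learning, market design, and policy eligibility rules. Preprint.

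Owen, A. and Varian, H. (2020). Optimizing the tie-breaker regression discontinuity design. *Electron. J. Stat.* 14.

Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* 32.
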